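# Look-Ahead Can Halve the Typical Iterated-Logarithm Price of Post-Hoc Threshold Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who picks a confidence threshold after calibration needs an upper band on the risk of every prefix of the score-sorted sample. When all items have the same risk $p$, the accepted price is a width of $\Lambda_k=\sqrt{2p(1-p)\ln\ln k/k}$ at prefix $k$. That price comes from confidence sequences, which read only the first $k$ losses. We determine how far it falls when the bound at $k$ may read the first $Mk$. The optimal multiple of $\Lambda_k$ is
$$c(M)=M^{-1/2}\quad(1\le M\le2),\qquad c(M)=\tfrac12\sqrt{M/(M-1)}\quad(M\ge2),$$
and $c(\infty)=\tfrac12$. Validity is required for independent binary losses with arbitrary means. Width is measured at constant risk, as the sample size $n$ grows, on all but a vanishing logarithmic fraction of prefixes. An explicit band, valid in finite samples, attains $c(M)$ for every $p\in(0,1)$. The matching lower bound holds with probability $1-\delta-o(1)$ for any band of confidence $1-\delta$. For finite $M$ it excludes a set of $p$ of vanishing measure, and some exclusion is necessary.

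## 1 Introduction

A selective predictor answers the items on which its score is highest. To choose how many, an analyst sorts a calibration set by score and inspects the error rate of each prefix. A certificate that holds however the choice is made has to cover all prefixes together.

Anonymous (2026) obtains such a certificate by treating rank as time and applying a confidence sequence. That paper also shows that, at constant risk, a valid band must exceed the empirical risk by $(1-o(1))\Lambda_k$ infinitely often. The reason is that the empirical risk occasionally falls that far below the truth. This leaves the width at all other prefixes undetermined.

There is reason to ask about those prefixes, because rank differs from time. When the top $k$ items are certified, the losses of later items are usually known already. They look useless, since nothing is assumed to connect their risks to the risks of the top $k$. Definition 1 of Anonymous (2026) does not allow the band to read them.

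**What we do.** We let the bound at prefix $k$ read the first $Mk$ losses, and we still require validity for every sequence of risks. Our band averages the prefix with the items that follow it. Its margin is set by the largest standardized difference observed so far between two groups of losses. A comparison inequality shows that this one observed number controls the bias of the average and its noise together.

**What we found.** At constant risk, the optimal asymptotic width on most prefixes is $c(M)\Lambda_k$:

| Look-ahead $M$ | 1 | 1.5 | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $c(M)$ | 1 | 0.816 | 0.707 | 0.612 | 0.559 | 0.527 | 0.5 |

Up to $M=2$, the later losses are worth as much as they would be if all risks were known to be equal. Beyond $M=2$ their value saturates. Reading the entire sample is worth as much as quadrupling the prefix.

**Contributions.**

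1. For each $M$, a band that is valid at every sample size for arbitrary risks (Theorem 1) and attains $c(M)$ when the risk is constant or nearly so (Theorem 2).
2. A matching lower bound for every finite $M$ and most $p$ (Theorem 3). At $M=1$ it replaces "infinitely often" by "on almost every scale", with the exact constant.
3. A floor of $1/2$ for every $p$, even for bands that read everything and are valid only on average over the covariates (Theorem 4).

## 2 Setup

Condition on the covariates and index the items by decreasing score. As Anonymous (2026) observes, the losses $\ell_1,\dots,\ell_n$ are then independent Bernoulli variables with fixed means $\eta_1,\dots,\eta_n$. Write $[k]=\{1,\dots,k\}$, and write $\bar\ell_I$ and $\bar\eta_I$ for averages over a set $I$. The realized and empirical risks are
$$\bar R_k=\bar\eta_{[k]},\qquad \widehat R_k=\bar\ell_{[k]}.$$

**Definition 1 (Validity and look-ahead).** A possibly randomized band $(U_k)_{k_0\le k\le n}$ is *$\delta$-valid* if
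$$\Pr_\eta\big[\bar R_k\le U_k\text{ for all }k_0\le k\le n\big]\ge1-\delta\qquad\text{for every }\eta\in[0,1]^n .$$
It has *look-ahead* $M\in[1,\infty]$ if $U_k$ depends on the losses only through $\ell_1,\dots,\ell_{m_k}$, where $m_k=\min\{n,\lfloor Mk\rfloor\}$.

This is validity conditional on the covariates. The martingale band of Anonymous (2026) has this property, with look-ahead 1, although that paper's definition asks only for validity on average over the covariates. Section 3.4 treats the weaker requirement.

**Measuring width.** The *homogeneous regime* is $\eta\equiv p\in(0,1)$. Put
$$\sigma^2=p(1-p),\qquad \Lambda_k=\sigma\sqrt{2\ln\ln k/k},\qquad z=\sqrt{2\ln\ln n}.$$
The iterated logarithm arises from the number of scales, so we weight scales equally. The *density* of a set $B\subseteq\{k_0,\dots,n\}$ is
$$d(B)=\frac1{\ln n}\sum_{k\in B}\frac1k .$$
Theorem 1 allows any $2\le k_0\le n$. In all asymptotic statements $k_0=\lceil(\ln n)^5\rceil$.

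## 3 Look-ahead bands and their price

### 3.1 The band

For a prefix $k$, set
$$m=m_k,\qquad h=\min\{k,\lfloor m/2\rfloor\},\qquad s_k=\sqrt{\frac1h+\frac1{m-h}} .$$
Let $\mathcal I_k$ be the family of cyclic intervals of length $h$ in $[k]$. When $m\ge2k$, its only member is $[k]$. For $I\in\mathcal I_k$ let $I^c=[m]\setminus I$. Define a centre and a running maximum of contrasts:
$$C_k=\max_{I\in\mathcal I_k}\frac{\bar\ell_I+\bar\ell_{I^c}}2,\qquad T_k=\max\Big\{0,\ \max_{k_0\le j\le k}\ \max_{I\in\mathcal I_j}\frac{\bar\ell_I-\bar\ell_{I^c}}{s_j}\Big\}.$$
In $T_k$, the complement of $I\in\mathcal I_j$ is taken in $[m_j]$. Finally let
$$\Delta=3(\ln n)^{2/3}k_0^{-1/6},\qquad x_r=\sqrt{2\ln\frac{2(r+1)(r+2)}\delta},$$
$$\Psi(t)=\max\big\{r+1+x_r+2\Delta:\ r\in\{0,1,2,\dots\},\ r-x_r\le t\big\}\qquad(t\ge0).$$
The function $\Psi$ is nondecreasing. For fixed $\delta$ it equals $t+2\Delta+O(\sqrt{\ln(t+2)})$.

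**Theorem 1 (Look-ahead band).** *For all $2\le k_0\le n$, $\delta\in(0,1)$ and $M\in[1,\infty]$, the band*
$$U_k=C_k+\tfrac12\,s_k\,\Psi(T_k)\tag{1}$$
*has look-ahead $M$ and is $\delta$-valid.*

*Proof idea.* Compare the observed contrast $\bar\ell_I-\bar\ell_{I^c}$ with $2\bar\eta_I-\bar\ell_I-\bar\ell_{I^c}$, which is twice the amount by which the midpoint underestimates $\bar\eta_I$. They have the same mean. Their noise coefficients have the same magnitudes, but in the second they all have one sign. Taking absolute values of coefficients contracts distances. So the maximum of the second process is, up to small terms, no larger than the observed maximum of the first. See Appendix A.1. □

Formula (1) contains no variance estimate and no iterated logarithm. Both enter through $T_k$.

### 3.2 Its width

**Theorem 2 (Width).** *Fix $M\in[1,\infty]$, $p,\delta,\gamma\in(0,1)$ and $\tau\ge0$. Let $k_0\le K\le n$, and suppose $|\eta_i-p|\le\tau K^{-1/2}$ for all $i\le m_K$. With probability tending to one as $n\to\infty$, the band (1) satisfies*
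$$U_k\le C_k+\tfrac12s_k\big(\sigma z+O(\sqrt{\ln z})\big)\qquad\text{for all }k_0\le k\le K,\tag{2}$$
*and*
$$d\big\{k\le K:\ U_k-\widehat R_k>(1+\gamma)\,c(M)\Lambda_k\big\}\le\gamma .$$

*Proof idea.* The contrasts span $O(\ln n)$ scales, each of bounded dimension, so $T_K\le\sigma z+O_P(1)$. Also $\tfrac12s_k\sqrt k\to c(M)$ away from the end of the sample. See Appendix A.2. □

The homogeneous regime is the case $\tau=0$, $K=n$. The theorem also covers some informative scores. If $\eta_i=g(i/n)$ with $g$ Lipschitz and $g(0)=p$, and $M$ is finite, it applies with $K=\lfloor n^{2/3}\rfloor$.

The change at $M=2$ can be read from the identity
$$c(M)=\min_{0\le\omega\le1/2}\sqrt{(1-\omega)^2+\frac{\omega^2}{M-1}}\qquad(1<M<\infty).$$
The square root is the relative standard error of an average that gives weight $\omega$ to the items after the prefix. In effect, up to half of the estimate may be borrowed. That cap binds exactly when $M>2$.

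**Remark 1 (At a selected prefix).** Take $M=\infty$ and $\eta\equiv p$. Kolmogorov's maximal inequality gives $\bar\ell_{[n]\setminus[k]}=p+O_P(n^{-1/2})$ uniformly in $k\le n/2$. By (2), with probability tending to one,
$$U_k-p\le\tfrac12\big(\widehat R_k+\sigma z/\sqrt k-p\big)+o(z/\sqrt k)\qquad\text{for all }k_0\le k\le n/z .$$
Whichever of these prefixes is selected, the excess over the true risk is at most half that of the envelope $\widehat R_k+\sigma z/\sqrt k$, up to the lower-order term.

### 3.3 Necessity of the constant

**Theorem 3 (Lower bound at finite look-ahead).** *Fix $M\in[1,\infty)$ and $\gamma\in(0,1)$, and let $n\ge n_0(M,\gamma)$. For every $\delta$-valid band with look-ahead $M$, the following holds for all $p\in(0,1)$ outside a set of Lebesgue measure at most $\gamma$. When $\eta\equiv p$, with probability at least $1-\delta-\gamma$,*
$$d\big\{k:\ U_k-\widehat R_k<(1-\gamma)\,c(M)\Lambda_k\big\}\le\gamma .$$
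*For $M\le2$ it suffices that the band be valid for constant $\eta$.*

*Proof idea.* Two things can be hidden from the band. The overall risk level may lie $bz$ standard errors above $\widehat R_{m_k}$, which has posterior probability about $e^{-b^2z^2/2}$. The prefix may also be riskier than the following items by $az$ standard errors. We plant this second event with probability about $e^{-az^2}$ at an ordinary-looking scale, without changing the law of the data. To do so we declare the losses at all unplanted scales to have been deterministic.

There are about $e^{z^2/2}$ scales, so both events occur together somewhere if $2a+b^2<1$. They put the true risk $a\sqrt{1-1/M}+b/\sqrt M$ multiples of $\Lambda_k$ above the empirical risk. The supremum of this expression over such $a,b\ge0$ is $c(M)$. See Appendix A.3. □

**Remark 2 (Exceptional $p$ exist).** Fix a guess $p_0$ and let $T_k=\max\{0,\max_{k_0\le j\le k}\sqrt j(\widehat R_j-p_0)\}$. The proofs of Theorems 1 and 2 apply to the band $\tfrac12(\widehat R_k+p_0+\Psi(T_k)/\sqrt k)$. It is $\delta$-valid, has look-ahead 1, and attains the constant $1/2$ when $p=p_0$.

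### 3.4 The floor under weaker validity

**Theorem 4 (Lower bound at unlimited look-ahead).** *Let the covariates be i.i.d. uniform on $(0,1)$, with score $s(x)=-x$. Let $(U_k)$ be any possibly randomized function of the whole labelled sample. Suppose that, for every measurable risk function, it covers all $\bar R_k$ with $k\ge k_0$ with probability at least $1-\delta$ over covariates and losses. Fix $p,\gamma\in(0,1)$ and let $n\ge n_0(p,\gamma)$. When $\eta\equiv p$, with probability at least $1-\delta-\gamma$,*
$$d\big\{k:\ U_k-\widehat R_k<(1-\gamma)\Lambda_k/2\big\}\le\gamma .$$

*Proof idea.* Raise the risk by slightly less than $\Lambda_k/2$ on a sparse random set of scales. The set is too sparse to be detected, but large enough that some raised scale produces ordinary-looking data. See Appendix A.4. □

Any band satisfying Definition 1, applied to the sorted losses, meets this hypothesis. Theorem 4 therefore supplies the case $M=\infty$.

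## 4 Related work

Confidence sequences go back to Darling & Robbins (1967). Howard et al. (2021) cover running averages of changing means and reach the iterated-logarithm constant asymptotically. Ramdas & Martinez-Taboada (2026) attain that constant for unbounded data under a moment bound. These methods use no look-ahead.

Lower bounds begin with Farrell (1964). Duchi & Haque (2024) give an information-theoretic one, which holds infinitely often and is sharp up to constant factors. Step 2 of our proof of Theorem 3 shares their plan of accumulating conditional errors over scales. We know of no earlier determination of the constant as a function of look-ahead.

Shortening a confidence interval at favoured parameter values is an idea of Pratt (1961), and Remark 2 is in that tradition. Low (1997) and Genovese & Wasserman (2008) limit the adaptation of honest intervals and bands. Our gain is in a constant, and the rate is unchanged. Theorem 4 uses the sparse-mixture method of Ingster (1997). Its constant corresponds to the point $(3/4,1/4)$ on the detection boundary in Donoho & Jin (2004).

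The statistic $T_k$ is a multiscale scan, as in Dümbgen & Spokoiny (2001). The comparison behind Theorem 1 is a form of the contraction principle (Ledoux & Talagrand, 1991). We transfer it to binary losses by the smoothed-maximum Lindeberg argument of Chatterjee (2005b).

## 5 Discussion

Treating rank as time gives the right rate for post-hoc threshold selection. At constant risk it overstates the width needed on most scales by a factor of two, and $c(M)$ shows how that factor is recovered as more losses are read. This is consistent with the lower bound of Anonymous (2026), which concerns the rare prefixes where $\widehat R_k$ is unusually low.

**Limitations.** The width results are asymptotic in $\ln\ln n$. We ran no experiments and claim no numerical gain at ordinary calibration sizes. The band (1) can be wide when risks vary strongly. Taking its minimum with a standard band, each at level $\delta/2$, protects against this and preserves Theorem 2. We certify the realized risk $\bar R_k$, not the population risk above a threshold. For $2<M<\infty$, Theorem 3 uses validity conditional on the covariates. Under the weaker validity of Section 3.4, we place the optimal constant in that range only between $1/2$ and $c(M)$.

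## A Proofs

Besides textbook inequalities, we use three known results.

**(F1) Convex concentration** (a case of Boucheron et al., 2013, Theorem 8.6). Let $f$ be a maximum of finitely many affine functions whose gradients have Euclidean norm at most 1. Let $X$ have independent coordinates in $[0,1]$. For $x\ge0$, each of $\Pr[f(X)\ge\mathbb Ef(X)+x]$ and $\Pr[f(X)\le\mathbb Ef(X)-x]$ is at most $e^{-x^2/2}$.

**(F2) Sudakov–Fernique with means** (Vitale, 2000; Chatterjee, 2005a, Theorem 1.2). If finite Gaussian vectors $X,Y$ have equal means and $\mathrm{Var}(X_u-X_v)\le\mathrm{Var}(Y_u-Y_v)$ for all $u,v$, then $\mathbb E\max_uX_u\le\mathbb E\max_uY_u$.

**(F3) Chaining from a net** (Dudley, 1967). Let $\mathcal W$ be a finite subset of the Euclidean unit ball, with covering numbers $N(\epsilon)$ for centres in $\mathcal W$. For a standard Gaussian vector $g$, any $\epsilon_0>0$ and an absolute constant $\kappa$,
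$$\mathbb E\max_{w\in\mathcal W}\langle w,g\rangle\le\sqrt{2\ln N(\epsilon_0)}+\kappa\int_0^{\epsilon_0}\sqrt{\ln N(\epsilon)}\,d\epsilon .$$

### A.1 Proof of Theorem 1

The look-ahead claim holds because $m_k$ is nondecreasing. For validity, let $\xi=\ell-\eta$. For $I\in\mathcal I_k$ define
$$w_{k,I}=\frac1{s_k}\Big(\frac{\mathbf 1_I}h-\frac{\mathbf 1_{I^c}}{m-h}\Big).$$
This is a unit vector whose entries sum to zero. Let $\mathcal W_k$ consist of $0$ and all $w_{j,I}$ with $k_0\le j\le k$. Then $|\mathcal W_k|\le n^2$ and $T_k=\max_{w\in\mathcal W_k}\langle w,\ell\rangle$.

The squared entries of $w_{k,I}$ on $I^c$ equal $h/(m(m-h))\le1/m$. On $I$ they equal $(m-h)/(mh)$, which is at most $1/k$ if $h=k$ and at most $2/m$ otherwise. Hence every $w\in\mathcal W_n$ satisfies
$$|w_i|\le\alpha_i:=\sqrt{2/\max\{i,k_0\}},\qquad\text{and}\qquad\sum_i\alpha_i^3\le9k_0^{-1/2}.$$
Let $G$ have independent centred Gaussian coordinates with the same variances as $\xi$.

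**Lemma 1.** *Let $f$ be a maximum of at most $n^2$ affine functions whose $i$th coefficients are bounded in absolute value by $\alpha_i$. Then $|\mathbb Ef(\xi)-\mathbb Ef(G)|\le\Delta$.*

*Proof.* Call the affine functions $f_v$, and let $F=\beta^{-1}\ln\sum_ve^{\beta f_v}$. Then $0\le F-f\le2\beta^{-1}\ln n$. The derivative $\partial_i^3F$ is $\beta^2$ times the third central moment of the $i$th coefficient under weights proportional to $e^{\beta f_v}$. So $|\partial_i^3F|\le2\beta^2\alpha_i^3$.

Replace $\xi_i$ by $G_i$ one coordinate at a time. The first two moments agree, and $\mathbb E|\xi_i|^3+\mathbb E|G_i|^3\le\frac18+\frac15<\frac13$. By Taylor's theorem, the $i$th replacement changes $\mathbb EF$ by at most $\beta^2\alpha_i^3/9$. The total error is at most $2\beta^{-1}\ln n+\beta^2k_0^{-1/2}$. Take $\beta=(\ln n)^{1/3}k_0^{1/6}$. □

Write $|w|$ for the entrywise absolute value, and define
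$$T_k^*=\max_{w\in\mathcal W_k}\big\{\langle w,\eta\rangle-\langle|w|,\xi\rangle\big\}.$$

**Lemma 2.** *With probability at least $1-\delta$, $T_k^*\le\Psi(T_k)$ for all $k$.*

*Proof.* Consider the Gaussian vectors $\langle w,\eta\rangle-\langle|w|,G\rangle$ and $\langle w,\eta\rangle+\langle w,G\rangle$, indexed by $w\in\mathcal W_k$. Their means agree. The increment variances of the first are no larger, since $\big||w_i|-|w_i'|\big|\le|w_i-w_i'|$. By (F2) and two uses of Lemma 1,
$$\mathbb ET_k^*\le\mathbb ET_k+2\Delta .$$

For each integer $r\ge0$, consider the deterministic set $\{k:r\le\mathbb ET_k<r+1\}$. If it is nonempty, let $k^-$ and $k^+$ be its smallest and largest elements. By (F1), except with probability $2e^{-x_r^2/2}=\delta/((r+1)(r+2))$,
$$T_{k^-}\ge r-x_r\qquad\text{and}\qquad T^*_{k^+}\le r+1+2\Delta+x_r .$$
Both $T_k$ and $T_k^*$ are nondecreasing in $k$, so these bounds hold at every $k$ in the set. The first makes $r$ admissible in the definition of $\Psi(T_k)$. The second then gives $T_k^*\le\Psi(T_k)$. The failure probabilities sum to at most $\delta$. □

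For $w=w_{k,I}$, direct substitution gives
$$\langle w,\eta\rangle-\langle|w|,\xi\rangle=\frac{2\bar\eta_I-\bar\ell_I-\bar\ell_{I^c}}{s_k}.$$
On the event of Lemma 2 we therefore have $\bar\eta_I\le U_k$ for every $k$ and every $I\in\mathcal I_k$. Each index of $[k]$ lies in equally many members of $\mathcal I_k$. So $\bar R_k$ is the average of these $\bar\eta_I$, and $\bar R_k\le U_k$. □

### A.2 Proof of Theorem 2

**Covering numbers.** View vectors as step functions in $L^2(0,\infty)$, and fix $\epsilon\le1/2$. Each $w=w_{k,I}$ has at most four constant pieces on $(0,m]$. If $h/m<\epsilon^2$, then $h=k$ and $w$ is within $2\epsilon$ of $\mathbf 1_{[k]}/\sqrt k$. Otherwise $\|w\|_\infty\le h^{-1/2}\le1/(\epsilon\sqrt m)$.

In both cases, $w$ is within $2\epsilon$ of a step function with at most four pieces, supported in $(0,2^j]$ and bounded by $2\epsilon^{-1}2^{-j/2}$, for some integer $1\le j\le1+\log_2n$. Round its breakpoints to multiples of $\epsilon^42^j$ and its heights to multiples of $\epsilon2^{-j/2}$. This moves it by $O(\epsilon)$ and leaves $O(\epsilon^{-24})$ possibilities for each $j$. Hence $\mathcal W_K$ has $N(\epsilon)=O(\epsilon^{-24}\ln n)$. With $\epsilon_0=1/z$, (F3) gives
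$$\mathbb E\max_{w\in\mathcal W_K}\langle w,g\rangle\le z+O(1).$$

**The margin.** Every $w\in\mathcal W_K$ is supported in $[m_K]$, sums to zero and has $\|w\|_1\le2\sqrt K$. Thus $|\langle w,\eta\rangle|\le2\tau$. The standard deviations of the $G_i$ with $i\le m_K$ are at most $\sigma+O(k_0^{-1/2})$, and $\Delta\to0$. Lemma 1 and (F2) now give $\mathbb ET_K\le\sigma z+O(1)$. By (F1), $T_K\le\sigma z+\sqrt{\ln z}$ with probability tending to one. Since $\Psi(T_k)\le\Psi(T_K)$, this proves (2).

**The centre.** If $h=k$, then $C_k$ is the mean of two averages of at least $k$ losses each. Otherwise $h=\lfloor m/2\rfloor$ and $|C_k-\widehat R_m|\le1/(2m)$. In both cases $\mathbb E|C_k-\widehat R_k|=O(k^{-1/2})$ uniformly in $k\le K$. By Markov's inequality, the set of $k\le K$ with $C_k-\widehat R_k>\sqrt{z/k}$ has expected density $O(z^{-1/2})$.

The prefixes outside $[n^{1/z},n/z]$ have density $o(1)$. Uniformly inside this range, $\frac12s_k\sqrt k\to c(M)$ and $\sigma z/\sqrt k=(1+o(1))\Lambda_k$. Together with (2), these facts prove the density claim. □

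### A.3 Proof of Theorem 3

**Cells.** Let $Q=\lceil\ln n\rceil$ and $t_j=k_0Q^j$. Let $L$ be the largest $j$ with $t_j\le n$, so that $L\sim\ln n/\ln\ln n$. For $1\le j\le L$, *cell $j$* is the set of integers in $(t_{j-1},t_j]$. Draw $k_j$ from the integers in $[z^4t_{j-1},z^{-4}t_j]$ with probability proportional to $1/k$, independently of everything else.

Each of these ranges has harmonic mass $(1+o(1))\ln Q$, and together they omit a set of density $o(1)$. So for any random set $B$ independent of $(k_j)$, Chebyshev's inequality conditional on $B$ gives
$$L^{-1}\#\{j:k_j\in B\}=d(B)+o_P(1).\tag{3}$$

Put $\epsilon=\gamma/4$, $J=[\epsilon,1-\epsilon]$ and $c=c(M)$. All error terms below are uniform over $p\in J$, $\delta$ and the band. Define
$$(a,b)=(0,1)\ \text{ if }M\le2,\qquad(a,b)=\Big(\frac{M-2}{2(M-1)},\frac1{\sqrt{M-1}}\Big)\ \text{ if }M>2 .$$
In both cases
$$2a+b^2=1,\qquad a\sqrt{1-1/M}+b/\sqrt M=c.\tag{4}$$

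Within cell $j$, abbreviate $t=t_{j-1}$, $k=k_j$ and $m=\lfloor Mk\rfloor$. For large $n$ we have $m\le t_j$. Given $p$, the losses are i.i.d. Bernoulli$(p)$ throughout the proof. Let $\mathcal E$ be the event that $|\widehat R_i-p|\le z/\sqrt i$ for $i=t_0,\dots,t_L$ and for $i=m$ in every cell. Hoeffding's inequality gives $\Pr_p[\mathcal E^c]\le2(2L+1)e^{-2z^2}\to0$.

**Step 1: a second risk sequence that the band must cover.** Condition on $p$ and $(k_j)$. If $M>2$, let $w_j$ be the unit vector with sum zero that is a positive constant on $(t,k]$, a negative constant on $(k,m]$, and zero elsewhere. If $M\le2$, let $w_j=0$. Set
$$\theta=(1-\epsilon)az,\qquad A_j=\langle w_j,\ell\rangle/\sigma,\qquad Y_j=e^{\theta(A_j-z)}.$$
Draw independent uniform variables $V_j$ on $(0,1)$, and call cell $j$ *marked* if $V_j\le Y_j$. Define a random $\eta'\in[0,1]^n$ as follows:

- On a marked cell, $\operatorname{logit}\eta_i'=\operatorname{logit}p+\theta w_{ji}/\sigma$.
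- On an unmarked cell, $\eta_i'=\ell_i$.
- Outside the cells, $\eta_i'=p$.

Let $\bar R_i'=\bar\eta'_{[i]}$, and let $\mathcal V$ be the event that $U_i<\bar R_i'$ for some $i\ge k_0$. We claim that
$$\Pr_p[\mathcal V]\le\delta+o(1).\tag{5}$$
For $M\le2$, every cell is marked and $\eta'\equiv p$. Then (5) follows from validity at constant risk.

Suppose $M>2$, and let $P_j$ be the law of the losses in cell $j$. The outcome "marked, with losses $x$" has mass $\min\{1,Y_j(x)\}P_j(x)$. The outcome "unmarked, with losses $x$" has mass $(1-Y_j(x))_+P_j(x)$. Increase the first mass to $Y_j(x)P_j(x)$. As a function of $x$, this is proportional to the product Bernoulli law whose means are the marked values of $\eta'$.

The enlarged measure has total mass $1+\mathbb E(Y_j-1)_+$. Under it, the losses given $\eta'$ are independent Bernoulli$(\eta_i')$. This also holds in the unmarked case, where $\eta'=x$ is binary. Take the product over cells, leave the law of the other losses unchanged, and apply $\delta$-validity to each value of $\eta'$. This gives
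$$\Pr_p[\mathcal V]\le\delta\prod_{j=1}^L\big(1+\mathbb E(Y_j-1)_+\big).$$
Since $0\le\theta\le z$, we have $(Y_j-1)_+\le e^{z(A_j-z)}$. The variable $A_j$ is centred with variance 1, and $\|w_j\|_\infty=O(k_0^{-1/2})$. So $\ln\mathbb Ee^{zA_j}=z^2/2+O(z^3k_0^{-1/2})$, and $\mathbb E(Y_j-1)_+\le2/\ln n$ for large $n$. As $L=o(\ln n)$, (5) follows.

We also claim that on $\mathcal E$, in every marked cell,
$$\bar R_k'=p+\big((1-\epsilon)a\sqrt{1-1/M}+o(1)\big)\sigma z/\sqrt k.\tag{6}$$
This is immediate for $M\le2$. For $M>2$ and $i\in(t,k]$, we have $\eta_i'-p=(1+o(1))\sigma\theta w_{ji}$, where
$$w_{ji}=\sqrt{\frac{m-k}{(k-t)(m-t)}}=(1+o(1))\sqrt{\frac{1-1/M}k}.$$
An earlier cell $j'$, marked or not, contributes $O(z\sqrt{t_{j'}})$ to $\sum_i(\eta_i'-p)$. These contributions total $O(z\sqrt t)=O(\sqrt k/z)$, which proves (6).

**Step 2: the unknown risk level.** Now draw $p$ uniformly from $J$. In cell $j$ put
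$$\hat\sigma^2=\widehat R_m(1-\widehat R_m),\qquad u=\widehat R_m+(1-\epsilon)\,b\,\hat\sigma z/\sqrt m .$$
Call the cell *short* if
$$U_k\le\widehat R_m+(1-2\epsilon)\frac{c\,\hat\sigma z}{\sqrt k},\qquad\langle w_j,\ell\rangle\ge-\sqrt z,\qquad\widehat R_m\in\Big[\epsilon+\frac1z,\ 1-\epsilon-\frac1z\Big].\tag{7}$$
Call it a *hit* if it is short and also
$$V_j\le\exp\{-\theta z-z^{7/4}\},\qquad\widehat R_{t_j}\ge u .$$

Let $\mathcal H_j$ be generated by the band's randomization, all the $k_i$, the variables $V_1,\dots,V_{j-1}$, and $\ell_1,\dots,\ell_m$. Whether cell $j$ is short is $\mathcal H_j$-measurable. This is the only place where the look-ahead restriction is used. Whether earlier cells are hits is also $\mathcal H_j$-measurable.

Given $\mathcal H_j$, the density of $p$ on $J$ is proportional to $\exp\{-m\,\mathrm{kl}(\widehat R_m,p)\}$, where kl is the Bernoulli relative entropy. By Pinsker's inequality, the normalizing integral is at most $\sqrt{\pi/(2m)}$. If the cell is short, the interval $[u+m^{-1/2},u+2m^{-1/2}]$ lies in $J$. On this interval, Taylor expansion gives
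$$m\,\mathrm{kl}(\widehat R_m,p)=(1-\epsilon)^2b^2z^2/2+O(z).$$
Its posterior mass is therefore at least $\exp\{-(1-\epsilon)b^2z^2/2-O(z)\}$.

Given $\mathcal H_j$ and any $p$ in this interval, $\widehat R_{t_j}$ has mean $p-O(z^{-3}m^{-1/2})$ and variance $O(z^{-4}/m)$. So it exceeds $u$ with probability at least $1/2$. Since $V_j$ is independent, (4) shows that a short cell is a hit with conditional probability at least
$$q=\exp\{-(1-\epsilon)z^2/2-2z^{7/4}\}=(\ln n)^{-1+\epsilon-o(1)} .$$

Let $n_j$ count the short cells among the first $j$. The variables $(1-q)^{-n_j}\mathbf 1\{\text{no hit among the first }j\}$ have nonincreasing expectation in $j$. Hence
$$\Pr[\text{at least }\epsilon L\text{ short cells and no hit}]\le(1-q)^{\epsilon L}\to0.\tag{8}$$

**Step 3: a hit is a violation.** At a hit, $Y_j\ge\exp\{-\theta z-\theta\sqrt z/\sigma\}\ge V_j$ for large $n$, so the cell is marked. On $\mathcal E$ we have $\hat\sigma=(1+o(1))\sigma$ and $p\ge\widehat R_{t_j}-z/\sqrt{t_j}\ge u-1/(z\sqrt k)$. By (4), (6) and (7),
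$$\bar R_k'\ge\widehat R_m+\big((1-\epsilon)c-o(1)\big)\sigma z/\sqrt k>U_k .$$
Thus, on $\mathcal E$, a hit implies $\mathcal V$.

**Step 4: conclusion.** Let
$$B=\{i\ge k_0:U_i-\widehat R_i<(1-\gamma)c\,\sigma z/\sqrt i\},\qquad\mathcal D=\{d(B)>\gamma\}.$$
The set $B$ contains the set in the theorem and is independent of $(k_j)$.

By Chebyshev's inequality, the expected number of cells with $\langle w_j,\ell\rangle<-\sqrt z$ or $|\widehat R_k-\widehat R_m|>\sqrt{z/k}$ is $O(L/z)$. With probability $1-o(1)$, the event $\mathcal E$ holds and $p$ is at least $2/z$ from the endpoints of $J$. In that case every other cell with $k_j\in B$ is short. By (3), $\mathcal D$ implies that at least $\epsilon L$ cells are short, up to an event of probability $o(1)$.

Now (8) and Step 3 give $\Pr[\mathcal D\setminus\mathcal V]=o(1)$. By Markov's inequality, $\Pr_p[\mathcal D\setminus\mathcal V]\le\gamma/2$ for all $p\in J$ outside a set of measure $o(1)$. For these $p$, (5) gives $\Pr_p[\mathcal D]\le\delta+\gamma$. The excluded values have total measure $2\epsilon+o(1)\le\gamma$. □

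### A.4 Proof of Theorem 4

Use $t_j$, $k_j$ and $L$ from Appendix A.3. Set
$$\epsilon=\gamma/4,\qquad\theta=(1-\epsilon)z/2,\qquad\rho=e^{-z^2/4-\theta^2/2},\qquad D_j=(t_{j-1}/n,\ k_j/n].$$
Mark each $j$ independently with probability $\rho$. Let the risk function equal $p+\sigma\theta/\sqrt{k_j}$ on each marked $D_j$, and $p$ elsewhere. Write $\mathbb Q$ for the resulting joint law and $\mathbb P$ for the homogeneous law.

Let $\mathcal C$ be the event that, for every $j$, at most $2t_{j-1}$ covariates lie below $t_{j-1}/n$, and the number below $k_j/n$ is within $k_j/z^4$ of $k_j$. Chebyshev's inequality gives $\Pr[\mathcal C]\to1$. On $\mathcal C$, the set $D_j$ contains $N_j=k_j(1+O(z^{-4}))$ items, including all but $O(k_jz^{-4})$ of the first $k_j$. So for marked $j$,
$$\bar R_{k_j}\ge p+(1-o(1))\,\sigma\theta/\sqrt{k_j}.\tag{9}$$

**The mixture is undetectable.** Condition on $(k_j)$ and on covariates in $\mathcal C$. Let $Z_j$ be the likelihood ratio, marked against unmarked, of the losses in $D_j$. Then
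$$\mathbb E_{\mathbb P}Z_j^2=(1+\theta^2/k_j)^{N_j}\le2e^{\theta^2}.$$
The likelihood ratio of the sample is $\prod_j(1-\rho+\rho Z_j)$. Its second moment is at most $(1+2\rho^2e^{\theta^2})^L=(1+2/\ln n)^L\to1$. Hence the joint laws of the sample and $(k_j)$ under $\mathbb P$ and $\mathbb Q$ are $o(1)$ apart in total variation.

**Many cells could be marked.** Call $j$ *plausible* if $\ln Z_j\ge-\theta^2/2-z^{3/2}$. Under $\mathbb P$ and the same conditioning, $\ln Z_j$ has mean $-\theta^2/2+o(1)$ and variance $O(z^2)$. So all but $o_P(L)$ cells are plausible.

Under $\mathbb Q$, the marks are independent given the sample and $(k_j)$. A plausible cell is marked with conditional probability
$$\frac{\rho Z_j}{1-\rho+\rho Z_j}\ge q':=\tfrac12e^{-z^2/4-\theta^2-z^{3/2}}=(\ln n)^{-(1+(1-\epsilon)^2)/2-o(1)} .$$
In particular $q'L\to\infty$.

**Conclusion.** Let $\mathcal A$ be the event that $\mathcal C$ holds and at least $\epsilon L$ plausible cells satisfy
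$$U_{k_j}\le p+(1-2\epsilon)\frac{\sigma z}{2\sqrt{k_j}}.$$
Under $\mathbb Q$ and given $\mathcal A$, one of these cells is marked with probability at least $1-(1-q')^{\epsilon L}\to1$. By (9), the band then fails. The law $\mathbb Q$ is a mixture of laws under which the band is valid, so $\mathbb Q[\mathcal A]\le\delta+o(1)$. It follows that $\mathbb P[\mathcal A]\le\delta+o(1)$.

Under $\mathbb P$, all but $o_P(L)$ cells satisfy $|\widehat R_{k_j}-p|\le\sqrt{z/k_j}$. By (3), if the set in the theorem has density above $\gamma$, then $\mathcal A$ holds, up to an event of probability $o(1)$. For large $n$, that density therefore exceeds $\gamma$ with probability at most $\delta+\gamma$. □
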